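# Asymptotic Rank-Integrity and the Limits of SUMT Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick and Witzgall proved that the logarithmic barrier trajectory of a convex program with a Slater point and a nonempty bounded optimality region tends to the analytic center of that region, provided all problem functions have rank-integrity. Champion later obtained convergence for the wider class of tubular functions.

We determine how far such a hypothesis on the individual functions can be relaxed. A subgradient condition, "asymptotic rank-integrity", strictly weaker than both, is shown to force every accumulation point of the trajectory to be an analytic center. Conversely, any objective or constraint function on $R^n$ that violates the condition can be completed, by functions with rank-integrity, to a program that has a unique analytic center and a trajectory with no limit. For an objective function the completion uses one additional variable. In this sense the condition describes the largest class of functions for which the limit theorem holds.

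**Keywords:** analytic center, central path, convex programming, logarithmic barrier, rank-integrity, SUMT, tubularity.

## 1. Introduction

Let $f$ be convex and $g_1,\dots,g_m$ concave, all continuous on a convex set $C\subseteq R^n$. We study the problem

$$\text{(1.1)}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\ i=1,\dots,m,\quad x\in C.$$

Write $X^F$ for its feasibility region, $X^0$ for the set of points of $C$ at which all $g_i$ are positive, $t^*$ for the optimal value and $X^*$ for the optimality region. Our standing assumption is that

(1.2) *$X^F$ is closed, $X^0$ is nonempty and open, and $X^*$ is nonempty and bounded.*

Closedness and openness are automatic if $C=R^n$. Differentiability is not assumed, and a constraint may be listed more than once.

The Sequential Unconstrained Minimization Technique (SUMT) replaces (1.1) by the minimization over $X^0$ of

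$$\text{(1.3)}\qquad L(x,r)=f(x)-r\sum_{i=1}^m\ln g_i(x),\qquad r>0 .$$

Under (1.2), $f$ grows at least linearly on $X^F$ and the $g_i$ at most linearly, so $L(\cdot,r)$ has compact level sets. The following is classical (Fiacco and McCormick [5], Theorems 24 and 25).

(1.4) *For every $r>0$ the minimizers $x(r)$ of $L(\cdot,r)$ form a nonempty compact convex set. As $r\to0$ they remain bounded and accumulate only at points of $X^*$.*

When unique, the minimizers form the "*trajectory*", or central path. If $X^*$ has more than one point, one wants to know which optimal solution the trajectory selects. In linear programming it is the analytic center of $X^*$ (Megiddo [11], Adler and Monteiro [1]). McLinden [10] gave a corresponding result for nonlinear problems with strictly complementary solutions.

Without strict complementarity, the identification of the limit has rested on conditions imposed on each problem function. A convex or concave function on $R^n$ has "*rank-integrity*" if constancy on a nontrivial segment implies constancy on all lines parallel to that segment. Theorem 1 of McCormick and Witzgall [8] states that the trajectory converges to the analytic center if $f$ and all $g_i$ have this property. Related results were proved for analytic functions by Monteiro and Zhou [12], for weakly analytic functions in [9], and for quasi-analytic functions and general penalties by Cominetti [4].

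The weakest condition of this kind known to us is the "*tubularity*" of Champion [3], who also treats general penalties. It is a local form of rank-integrity: a convex function that is constant on $[x,x+d]$ must be nonincreasing in the direction $d$ near $x$. Some hypothesis is needed, since Gilbert, Gonzaga and Karas [6] found ill-behaved trajectories even for smooth data; see also Bolte and Pauwels [2]. Definability arguments, as in Graña Drummond and Peterzil [7], yield the existence of a limit, but that limit need not be the analytic center.

Our starting point is an elementary inequality. If a convex function $c$ is constant on $[a-d,a+d]$, and $p$ is a subgradient of $c$ at any point $x$, then

$$|p\cdot d|\le |c(x)-c(a)|+|p\cdot(x-a)| .$$

Rank-integrity and tubularity make the left side vanish for $x$ near $a$. We require only that it be of *smaller order* than the right side, as $x\to a$ along certain sequences specified in (4.3). We call this "*asymptotic rank-integrity*", and prove two theorems about it.

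Theorem 1 says that, under (1.2), if $f$ and the constraint functions vanishing on $X^*$ have asymptotic rank-integrity, then all accumulation points of $x(r)$ are analytic centers. If an analytic center lies in the relative interior of $X^*$, the condition is needed at that one point only.

Theorem 2 is the converse, for functions finite on $R^n$. A single function without asymptotic rank-integrity, combined with suitable functions that have rank-integrity, produces a trajectory with no limit, although the analytic center is unique. If the given function is the objective, one variable is added. The necessity concerns functions, and a particular program containing such a function may still behave well.

Section 2 collects what is needed about analytic centers, and Section 3 gives examples. The new condition and some tests for it occupy Section 4. Theorem 1 is proved in Section 5. Section 6 provides a perturbation device, which is used in Section 7 to prove Theorem 2.

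## 2. Analytic Centers and Barrier Minimizers

Following [8], let $Z$ be the set of indices $i$ for which $g_i$ vanishes on all of $X^*$, and let $N$ be its complement. An "*analytic center*" is a maximizer over $X^*$ of

$$\text{(2.1)}\qquad P(x)=\prod_{i\in N}g_i(x),$$

an empty product being 1. Analytic centers exist by compactness. A nonnegative concave function that vanishes at a relative interior point of a convex set vanishes on the whole set. Hence $g_i>0$ on $\operatorname{relint}X^*$ for $i\in N$, and the maximum of $P$ is positive. The three statements of this section are known, and their short proofs are included for completeness.

(2.2) *The analytic center is unique unless $f,g_1,\dots,g_m$ are all constant on some nontrivial segment in $X^*$. In particular, it is unique if these functions have rank-integrity.*

*Proof:* The concave function $\sum_{i\in N}\ln g_i$ is constant on the segment joining two analytic centers. As the logarithm is increasing and strictly concave, each $g_i$, $i\in N$, is constant there. The other functions are constant on $X^*$. Under rank-integrity the line through the segment would lie in $X^*$, contrary to (1.2). □

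(2.3) *If $Z=\emptyset$, every accumulation point of $x(r)$ as $r\to0$ is an analytic center* ([8], (2.6)).

*Proof:* An analytic center $a$ lies in $X^0$. From $L[x(r),r]\le L(a,r)$ and $f[x(r)]\ge f(a)$ we get $P[x(r)]\ge P(a)$. Now apply (1.4). □

(2.4) *If $x$ minimizes $L(\cdot,r)$, then for every $x'\in C$, feasible or not,*

$$\sum_{i=1}^m\Big(\frac{g_i(x')}{g_i(x)}-1\Big)\le\frac{f(x')-f(x)}{r}.$$

*Proof:* For small $\theta>0$ the point $x+\theta(x'-x)$ lies in $X^0$, and convexity gives

$$0\le L[x+\theta(x'-x),r]-L(x,r)\le\theta[f(x')-f(x)]-r\sum_{i=1}^m\ln\Big[1+\theta\Big(\frac{g_i(x')}{g_i(x)}-1\Big)\Big].$$

Divide by $r\theta$ and let $\theta\to0$. □

We shall often impose the constraints $1+y\ge0$ and $1-y\ge0$ on a real variable $y$. Their joint contribution to the sum in (2.4) is

$$\text{(2.5)}\qquad -\psi(y)(y'-y),\qquad\text{where}\quad\psi(y)=\frac{2y}{1-y^2}.$$

The function $\psi$ is increasing on $(-1,1)$.

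## 3. Examples and Counterexamples Beyond Rank-Integrity

On the nonnegative quadrant, consider

$$\text{(3.1)}\qquad\text{Minimize } x_2^2\quad\text{subject to}\quad x_1\ge0,\quad 2-x_1\ge0,\quad x_2\ge0,\quad g(x)\ge0,$$

with $g(x)=\sqrt{x_1x_2}$ or $g(x)=x_1x_2/(x_1+x_2)$, where $g(0)=0$. In both cases $X^*=[0,2]\times\{0\}$, with analytic center $(1,0)$.

The first choice is essentially example (3.4) of [8]. It gives $x_1(r)=6/5$, so the center is missed. For the second choice, stationarity in $x_1$ reads

$$\frac1{x_1}-\frac1{2-x_1}+\frac{x_2}{x_1(x_1+x_2)}=0 .$$

This forces $x_1(r)>1$. The last term therefore tends to zero with $x_2(r)$, and $x_1(r)\to1$.

Neither function is tubular, since each vanishes on the $x_1$-axis and increases strictly along all parallel rays inside the quadrant. Strict complementarity does not explain the second case either, because all KKT multipliers vanish.

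Objective functions show the same contrast. On $C=[-1,1]\times[-\frac14,\frac14]$, consider

$$\text{(3.2)}\qquad\text{Minimize } f(y,z)\quad\text{subject to}\quad 1+y\ge0,\quad 1-y\ge0,\quad z\ge0,\quad\tfrac14-z\ge0,$$

where $f$ is one of

$$f_1=z^2+e^yz^4,\qquad f_2=\frac{z^2}{2+y}.$$

Both are convex on $C$; the Hessian determinant of $f_1$ is $2e^yz^4(1-2e^yz^2)$. Neither is tubular. The optimality region is $[-1,1]\times\{0\}$, with the origin as analytic center.

For $f_1$, stationarity gives $z^2\sim r/2$ and $\psi(y)=-e^yz^4/r$, so $y(r)\to0$. For $f_2$, it gives $z^2\sim r(2+y)/2$ and $\psi(y)=z^2/[r(2+y)^2]$. The limit then solves $5y^2+8y-1=0$, so $y(r)\to(\sqrt{21}-4)/5\neq0$.

In each pair, both functions vary along lines parallel to $X^*$. What distinguishes them is the order of magnitude of that variation.

## 4. Asymptotic Rank-Integrity

We use the standard calculus of subgradients (Rockafellar [13], Sections 23 and 24). Let $c$ be convex on $C$. Call $d$ a "*flat direction*" of $c$ at $a$ if the segment $[a-d,a+d]$ lies in $C$ and $c$ is constant on it. For $x\in\operatorname{int}C$ and $p\in\partial c(x)$, put

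$$\Delta(x,p)=|c(x)-c(a)|+|p\cdot(x-a)| .$$

The subgradient inequality, evaluated at $a\pm d$, shows that every flat direction satisfies

$$\text{(4.1)}\qquad |p\cdot d|\le p\cdot(x-a)-[c(x)-c(a)]\le\Delta(x,p).$$

For sequences $x_k\to a$ in $\operatorname{int}C$ and $p_k\in\partial c(x_k)$, consider the stronger relation

$$\text{(4.2)}\qquad p_k\cdot d=o\big(\Delta(x_k,p_k)\big)\quad\text{for every flat direction $d$ of $c$ at $a$.}$$

(4.3) **Definition.**

(i) A constraint function $g$ has "*asymptotic rank-integrity*" at a zero $a$ of $g$ if (4.2) holds, with $c=-g$, for all sequences with $g(x_k)>0$.

(ii) An objective function $f$ has "*asymptotic rank-integrity*" at $a$ if (4.2) holds, with $c=f$, for all sequences such that $p_k/\|p_k\|$ has a limit $\nu$ and

$$f(x_k)>f(a),\qquad \nu\cdot(x_k-a)>0\qquad\text{for all }k .$$

If no point is named, the property is required at all zeros of $g$, respectively at all points of $C$.

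In (ii), $p_k\ne0$ because $f(x_k)>f(a)$. Both properties are preserved by invertible affine changes of variables, and by adjoining a variable on which the function does not depend.

(4.4) *Tubular functions, and in particular functions with rank-integrity, have asymptotic rank-integrity.*

*Proof:* Let $d$ be a flat direction at $a$. Near $a$, the function $c$ is nonincreasing in both directions $d$ and $-d$. Hence $p\cdot d=0$ for all subgradients at interior points near $a$. □

The next three propositions supply further functions with the property. We first record a fact about concave functions $g(y,z)$ on $R\times R^{n-1}$ that vanish on $I\times\{0\}$, where $I$ is an open interval. A supergradient at a point of $I\times\{0\}$ has $y$-component zero. The superdifferential at each such point is therefore the same nonempty compact set $\{0\}\times S$, and

$$\text{(4.5)}\qquad S=\{q: g(y,z)\le q\cdot z\ \text{ for all }(y,z)\},\qquad \lim_{t\downarrow0}\frac{g(y,tz)}t=\min_{q\in S}q\cdot z\quad(y\in I).$$

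(4.6) *Every finite concave constraint function on $R^2$ has asymptotic rank-integrity.*

*Proof:* We may take $a=(0,0)$ and $d=(1,0)$. Let $x_k=(y_k,z_k)\to a$ with $g(x_k)>0$. By (4.5), $qz_k>0$ for all $k$ and all $q\in S$. After a reflection we thus have $z_k>0$ and $\lambda=\min S>0$. As $z\downarrow0$, the quotient $g(y,z)/z$ increases to $\lambda$, uniformly for $|y|\le\frac34$ by Dini's theorem. Hence

$$\pm\tfrac12\,p_k\cdot d\le g(x_k)-g(x_k\pm\tfrac12d)=o(z_k)=o(g(x_k)).\qquad\square$$

An example that is not tubular is $x_1+x_2-\sqrt{x_1^2+x_2^2}$. In any dimension, constraints may be aggregated by means of negative order, as in the second case of (3.1).

(4.7) *Let $h_1,\dots,h_l$ be concave constraint functions on $R^n$ that have asymptotic rank-integrity and are positive at a common point. For $\tau>0$, the concave function*

$$g=\big(h_1^{-\tau}+\dots+h_l^{-\tau}\big)^{-1/\tau},$$

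*extended by zero to the boundary of $C=\{x: h_j(x)\ge0 \text{ for all } j\}$, has asymptotic rank-integrity.*

*Proof:* Let $g(a)=0$, let $d$ be a flat direction at $a$, and put $J=\{j:h_j(a)=0\}$. For $j\in J$, the function $h_j$ is nonnegative on $[a-d,a+d]$ and zero at the midpoint, so $d$ is flat for $h_j$.

Let $x\to a$ with $g(x)>0$. A subgradient of $-g$ at $x$ has the form

$$p=\sum_j\lambda_jp_j,\qquad p_j\in\partial(-h_j)(x),\qquad\lambda_j=(g/h_j)^{1+\tau},$$

and $\sum_j\lambda_jh_j=g$. For $j\notin J$ we have $\lambda_jp_j=o(g)$. For $j\in J$ we have $p_j\cdot(x-a)\ge-h_j$, so the quantity $\Delta_j$ belonging to $h_j$ is at most $3h_j+p_j\cdot(x-a)$. Therefore

$$\sum_{j\in J}\lambda_j\Delta_j\le3g+p\cdot(x-a)+o(g)=O(\Delta).$$

Since $p_j\cdot d=o(\Delta_j)$ for $j\in J$, it follows that $p\cdot d=o(\Delta)$. □

For smooth functions with nondegenerate transversal curvature, the condition says exactly that this curvature is constant.

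(4.8) *Let $c$ be convex and twice continuously differentiable on $\operatorname{int}C$, and zero on a relatively open convex set $F\subset\operatorname{int}C$ with direction space $W$. The gradient of $c$ has a constant value $e$ on $F$. Suppose that for all $u\in F$ the Hessian $H(u)$ is positive definite on*

$$T=\{z\in W^\perp:e\cdot z=0\}.$$

*Then the objective function $c$ has asymptotic rank-integrity at all points of $F$ if and only if $z^TH(u)z$ is independent of $u\in F$ for each $z\in T$. If $e\ne0$, the same criterion holds for the constraint function $-c$.*

*Proof:* The semidefinite form $H(u)$ vanishes on $W$. So $H(u)W=0$, and the gradient is constant on $F$. A flat direction $d$ at $a\in F$ satisfies $e\cdot d=0$ and $d^TH(a)d=0$, whence $d\in W$. By scaling we may assume $a\pm d\in F$.

Suppose the criterion holds. Let $x=u+z\to a$ with $u\in F$, $z\in W^\perp$, and let $p=\nabla c(x)$. By (4.1), applied at $u$, the $W$-component of $p$ is $O(\|z\|^2)$. Taylor expansion at $u$ then gives

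$$c(x)=e\cdot z+\tfrac12z^TH(a)z+o(\|z\|^2),\qquad p\cdot(x-a)=e\cdot z+z^TH(a)z+o(\|z\|^2).$$

Definiteness on $T$ implies $\|z\|^2=O(z^TH(a)z+|e\cdot z|)$. Solving the two expansions for $e\cdot z$ and $z^TH(a)z$, we obtain $|e\cdot z|+\|z\|^2=O(\Delta)$. The forms $H(a\pm d)-H(a)$ vanish on $T$, so

$$\pm p\cdot d\le c(x\pm d)-c(x)=O(|e\cdot z|\,\|z\|)+o(\|z\|^2)=o(\Delta).$$

Conversely, fix $a\in F$ and $0\ne z\in T$. Let $x_t=a+tz+\lambda t^2e$ and $p_t=\nabla c(x_t)$, with $t\downarrow0$. For $\lambda=1$ these points qualify under (4.3.ii), with $\nu$ a positive multiple of $e$, or of $H(a)z$ if $e=0$. For $e\neq0$ and $\lambda$ sufficiently negative they qualify under (4.3.i). In both cases $\Delta=O(t^2)$, so (4.2) gives $p_t\cdot(u-a)=o(t^2)$ for every $u\in F$. Divide

$$c(x_t+u-a)-c(x_t)\ge p_t\cdot(u-a)$$

by $t^2$. In the limit, $z^TH(u)z\ge z^TH(a)z$. The roles of $a$ and $u$ can be exchanged. □

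In (3.2) the second derivative across $X^*$ equals $2$ for $f_1$ and $2/(2+y)$ for $f_2$. Thus $f_1$ passes the test and $f_2$ fails it.

## 5. Trajectory Limits under Asymptotic Rank-Integrity

The proof in [8] translates $x(r)$ parallel to $X^*$, which under rank-integrity leaves $f$ and the $g_i$, $i\in Z$, unchanged. That is no longer true here. We minimize instead on a slice transversal to $X^*$, and show that the slope remaining along $X^*$ tends to zero. Define on $X^0$ the convex function

$$\text{(5.1)}\qquad B_r(x)=\frac{f(x)}r-\sum_{i\in Z}\ln g_i(x),$$

so that $L(x,r)/r=B_r(x)-\ln P(x)$.

(5.2) *Let $Z\ne\emptyset$, and let $f$ and the $g_i$, $i\in Z$, have asymptotic rank-integrity at $a\in\operatorname{relint}X^*$. Then for small $r>0$ there are points $a(r)\in X^0$ and subgradients $b(r)\in\partial B_r[a(r)]$ such that $a(r)\to a$ and $b(r)\to0$ as $r\to0$.*

*Proof:* Let $V$ be the direction space of $X^*$. Choose $\varepsilon>0$ so that the $g_i$, $i\in N$, are positive on the compact set

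$$D=\{x\in X^F:x-a\in V^\perp,\ \|x-a\|\le\varepsilon\}.$$

Note that $D\cap X^*=\{a\}$. Take $x^0\in X^0$ and write $x^0-a=v+v'$ with $v\in V$, $v'\in V^\perp$. For small $\theta>0$ the point $a'=a-\theta v/(1-\theta)$ lies in $X^*$, and so $a+\theta v'=(1-\theta)a'+\theta x^0\in X^0$. Thus $D\cap X^0$ has points arbitrarily close to $a$.

On $D\cap X^0$, the function $B_r$ tends to infinity when some $g_i$, $i\in Z$, tends to zero. It therefore has a minimizer $a(r)$ on that set. For each fixed $x\in D\cap X^0$, the inequality $B_r[a(r)]\le B_r(x)$ gives $f[a(r)]\le f(x)+O(r)$. Consequently every accumulation point of $a(r)$ lies in $D\cap X^*$, that is, $a(r)\to a$.

For small $r$, then, $a(r)$ is a local minimizer of $B_r$ on $a+V^\perp$. Hence there are subgradients $p_0$ of $f$ and $p_i$ of $-g_i$ at $a(r)$ with

$$\text{(5.3)}\qquad b(r):=\frac{p_0}r+\sum_{i\in Z}\frac{p_i}{\gamma_i}\in V,\qquad\gamma_i=g_i[a(r)] .$$

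Put $h=a(r)-a\in V^\perp$. The equation $b(r)\cdot h=0$ can be written

$$\frac{p_0\cdot h}r+\sum_{i\in Z}\Big(1+\frac{p_i\cdot h}{\gamma_i}\Big)=|Z| .$$

All terms on the left are nonnegative, because $p_0\cdot h\ge f[a(r)]-t^*\ge0$ and $p_i\cdot h\ge-\gamma_i$. The quantities $\Delta$ belonging to $f$ and to $-g_i$ at $a(r)$ therefore satisfy

$$\text{(5.4)}\qquad\Delta_0\le2|Z|\,r,\qquad\Delta_i\le2|Z|\,\gamma_i .$$

The vectors $d$ with $a\pm d\in X^*$ span $V$, and they are flat for $f$ and for all $g_i$, $i\in Z$. By (4.1), (5.3) and (5.4), $b(r)$ is bounded. By (4.3.i) and (5.4), $p_i\cdot d/\gamma_i\to0$ for every such $d$. It remains to prove that $p_0\cdot d/r\to0$.

Since $Z\ne\emptyset$, the point $a(r)\in X^0$ is not optimal. So $f[a(r)]>f(a)$ and $p_0\ne0$. Every sequence of parameters tending to zero has a subsequence $r_k$ along which $p_0/\|p_0\|$ converges to a unit vector $\nu$. For fixed $x\in X^0$, (5.3) and concavity give

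$$\frac{p_0\cdot[x-a(r)]}r\ \ge\ b(r)\cdot[x-a(r)]+\sum_{i\in Z}\Big(\frac{g_i(x)}{\gamma_i}-1\Big).$$

The right side tends to $+\infty$, since $\gamma_i\to0$. Thus $\nu\cdot(x-a)\ge0$ on $X^0$, and the inequality is strict because $X^0$ is open. In particular $\nu\cdot[a(r_k)-a]>0$ for all $k$. Now (4.3.ii) applies and gives $p_0\cdot d=o(\Delta_0)=o(r_k)$. As the original sequence was arbitrary, $p_0\cdot d/r\to0$. □

(5.5) **Theorem 1:** *Let problem (1.1) satisfy (1.2), and let $f$ and the $g_i$, $i\in Z$, have asymptotic rank-integrity. Then every accumulation point of the minimizers $x(r)$ as $r\to0$ is an analytic center of $X^*$. If the analytic center is unique, $x(r)$ converges to it.*

*It suffices that these functions have asymptotic rank-integrity at the points of a set $A\subseteq\operatorname{relint}X^*$ whose closure contains an analytic center.*

*Proof:* The first assertion is the case $A=\operatorname{relint}X^*$ of the second. By (2.3) we may assume $Z\ne\emptyset$. Let $a\in A$, and take $a(r)$, $b(r)$ from (5.2). The inequality $L[x(r),r]\le L[a(r),r]$ yields

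$$\ln P[x(r)]-\ln P[a(r)]\ \ge\ B_r[x(r)]-B_r[a(r)]\ \ge\ b(r)\cdot[x(r)-a(r)] .$$

The last expression tends to zero, since $x(r)$ is bounded. Every accumulation point $\bar x$ therefore satisfies $P(\bar x)\ge P(a)$. By continuity this extends to all $a$ in the closure of $A$. As $\bar x\in X^*$ by (1.4), $\bar x$ is an analytic center. A bounded family with only one accumulation point converges. □

By (2.2) and (4.4), the rank-integrity theorem of [8] is a special case. No condition is placed on the constraints with $i\in N$. Propositions (4.7) and (4.8) show that the theorem also covers the two examples of Section 3 that converge to the center.

## 6. Constructing Oscillating Trajectories

For the converse we build a function by successive small perturbations, each of which governs the trajectory at one value of $r$. Oscillating paths have been constructed scale by scale before, by Torralba [14] and in [2] and [6]. The difference here is that the function we build must have rank-integrity, so the oscillation has to be extracted from a given function that we cannot alter.

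Consider a problem whose functions are finite on the whole space, and single out a group of variables $\zeta\in R^l$. For a convex function $\omega(\zeta)\geq0$, let $\mathbf P(\omega)$ be the problem obtained by adding $\omega$ to the objective or, alternatively, by subtracting it from one designated constraint function. Let $L_\omega$ be its function (1.3). We say that $(\omega,r)$ is "*trapped*" in an open set $O$ if the minimizers of $L_\omega(\cdot,r)$ form a nonempty compact subset of $O$.

(6.1) *If $(\omega,r)$ is trapped in $O$, there are $R,\varepsilon>0$ such that $(\omega+\omega',r)$ is trapped in $O$ for every convex $\omega'\geq 0$ with $\omega'(\zeta)\le\varepsilon$ for $\|\zeta\|\le R$.*

*Proof:* Take a compact convex neighborhood $Q\subset O$ of the set of minimizers on which all constraint functions are positive. The least value of $L_\omega$ on the boundary of $Q$ exceeds its value at some interior point. This strict inequality survives a perturbation that is uniformly small on $Q$. By convexity, the minimizers of the perturbed function are then exactly its minimizers over $Q$. □

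Let $\mathcal K$ be the cone of convex functions $R^l\to[0,\infty)$ that vanish near the origin, with the topology of locally uniform convergence. Let $\mathcal K^\infty$ consist of its $C^\infty$ members, with locally uniform convergence of all derivatives.

(6.2) *Let $O_0,O_1$ be open sets. Suppose that for each $\omega\in\mathcal K$ and $j\in\{0,1\}$ there are pairs $(\omega',r)\in\mathcal K\times(0,\infty)$, arbitrarily close to $(0,0)$, such that $(\omega+\omega',r)$ is trapped in $O_j$. Then there are a strictly convex $\omega\ge0$ with $\omega(0)=0$ and a sequence $r_k\to0$ such that $(\omega,r_k)$ is trapped in $O_0$ for even $k$ and in $O_1$ for odd $k$. If the hypothesis holds with $\mathcal K^\infty$ in place of $\mathcal K$, the conclusion holds with $\omega$ of class $C^\infty$.*

*Proof:* Let $E(t)=\int_0^te^{-1/s}ds$ for $t>0$, and $E(t)=0$ otherwise. The function $\chi_k(\zeta)=E(\|\zeta\|^2-k^{-2})$ belongs to $\mathcal K^\infty$ and has a positive definite Hessian for $\|\zeta\|>1/k$.

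Start with $\omega_0=0$. At step $k$, choose a small $\lambda_k>0$ and apply the hypothesis to $\omega_{k-1}+\lambda_k\chi_k$. This gives

$$\omega_k=\omega_{k-1}+\lambda_k\chi_k+\omega_k',\qquad r_k<1/k,$$

with $(\omega_k,r_k)$ trapped in the required set. Let $R_k,\varepsilon_k$ be the constants of (6.1) for this pair. We take $\lambda_k$ and $\omega_k'$ so small that

$$\omega_k-\omega_{k-1}\le2^{-k}\min(1,\varepsilon_1,\dots,\varepsilon_{k-1})\quad\text{for}\quad\|\zeta\|\le\max(k,R_1,\dots,R_{k-1}).$$

In the smooth case we also bound the derivatives of $\omega_k-\omega_{k-1}$ up to order $k$ by $2^{-k}$ on that ball.

The limit $\omega=\lim\omega_k$ is finite, convex and nonnegative, vanishes at the origin, and is $C^\infty$ in the smooth case. Applying (6.1) to the convex remainder $\omega-\omega_k$ shows that $(\omega,r_k)$ is trapped as required. Every nontrivial segment has a part on which some $\chi_k$ is strictly convex. So $\omega$ is affine on no such segment, and is therefore strictly convex. □

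## 7. Necessity of Asymptotic Rank-Integrity

Call a problem (1.1) "*divergent*" if it satisfies (1.2), has a unique analytic center and unique minimizers $x(r)$, and $x(r)$ has no limit as $r\to0$.

(7.1) **Theorem 2:** *(i) Let $g$ be a finite concave function on $R^n$ that lacks asymptotic rank-integrity as a constraint function. Then there is a divergent problem on $R^n$ whose constraints are $g\ge0$ and finitely many linear inequalities, and whose objective function is $C^\infty$ and has rank-integrity.*

*(ii) Let $f$ be a finite convex function on $R^n$ that lacks asymptotic rank-integrity as an objective function. Then there is a divergent problem in the variables $(x,w)\in R^{n+1}$ with objective function $f(x)$, all of whose constraint functions have rank-integrity. All but one of them are linear.*

Both constructions list one linear constraint several times. They start from a common normal form, in which $c=-g$ in case (i), and $c=f-f(a)$ in case (ii), $a$ being a point where the property fails.

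(7.2) *After an affine change to variables $x=(y,z)\in R\times R^{n-1}$ and passage to a subsequence, a sequence violating (4.3) has the following properties. We have $c(y,0)=0$ for $|y|\le3$, and*

$$x_k=(y_k,z_k)\to a=(2,0),\qquad\tfrac32\le y_k\le3,\qquad p_k=(-\alpha_k,q_k),\qquad\alpha_k>0 .$$

*Moreover, for some integer $K\ge1$,*

$$|c(x_k)|\le K\alpha_k,\qquad|q_k\cdot z_k|\le K\alpha_k .$$

*Proof:* There are a flat direction $d$ and $\delta>0$ such that, along a subsequence and after replacing $d$ by $-d$ if necessary, $-p_k\cdot d\ge\delta\Delta(x_k,p_k)>0$. Choose coordinates with $a=(2,0)$ and $d=(5,0)$, and discard finitely many terms. Then

$$|c(x_k)|+|q_k\cdot z_k-\alpha_k(y_k-2)|\le5\alpha_k/\delta ,$$

so any integer $K\ge1+5/\delta$ will do. □

We put $M=12K$, and note that $\frac12\le y_k-y\le4$ whenever $|y|\le1$.

*Proof of Theorem 2 (i):* Fix a vector $\nu$ in the set $S$ of (4.5), so that $g(y,z)\le\nu\cdot z$ everywhere. With $\zeta=z$, consider

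$$\text{(7.3)}\qquad\begin{array}{ll}\mathbf P(\omega):&\text{Minimize }\omega(z)\text{ subject to}\\[2pt]&1+y\ge0,\quad1-y\ge0,\quad g(y,z)\ge0,\quad\nu\cdot z\ge0\ \ (M\text{ times}).\end{array}$$

The product of all constraint functions is

$$\Pi(y,z)=(1-y^2)\,g(y,z)\,(\nu\cdot z)^M .$$

For $v=tz_k$ with $0<t\le1$, let $D(v)$ be the compact set of feasible points with $z\in[0,v]$. By concavity, $g(sx_k)\ge sg(x_k)>0$ for $0<s\le1$. So for small $s>0$ the point $sx_k$ lies in $D(v)\cap X^0$, and the maximum of $\Pi$ over $D(v)$ is positive. We locate the maximizers for two choices of $v$.

First let $v=tz_1$ with $t\downarrow0$, and put $\lambda=\min_{q\in S}q\cdot z_1\ge g(x_1)>0$. By (4.5),

$$\Pi(y,z)\le(1-y^2)\,\lambda\,t^{M+1}(\nu\cdot z_1)^M\quad\text{on }D(tz_1),$$

while $\Pi(0,tz_1)=(1+o(1))\,\lambda\,t^{M+1}(\nu\cdot z_1)^M$. Hence

(7.4) *the $y$-coordinates of the maximizers of $\Pi$ over $D(tz_1)$ tend to zero with $t$.*

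Next let $(y,sz_k)$ maximize $\Pi$ over $D(z_k)$, and write $\gamma=g(y,sz_k)$, $\gamma_k=g(x_k)$. Then $|y|<1$, $0<s\le1$ and $\gamma>0$. A short step towards $x_k$ stays in $D(z_k)$. The argument of (2.4), without the objective term, together with (2.5) gives

$$\text{(7.5)}\qquad\psi(y)(y_k-y)\ \ge\ M\Big(\frac1s-1\Big)+\frac{\gamma_k}\gamma-1 .$$

The subgradient inequality at $x_k$ and (7.2) give

$$\gamma\le\gamma_k-\alpha_k(y_k-y)+(1-s)\,q_k\cdot z_k\le\gamma_k-\tfrac12\alpha_k+K\alpha_k(1-s).$$

If $1-s\ge1/(4K)$, the right side of (7.5) is at least 2. Otherwise $\gamma\le\gamma_k-\alpha_k/4\le\gamma_k[1-1/(4K)]$, and the right side is at least $1/(4K)$. In either case $\psi(y)\ge1/(16K)$. Defining $\beta\in(0,1)$ by $\psi(\beta)=1/(16K)$, we have shown that

(7.6) *for every $k$, all maximizers of $\Pi$ over $D(z_k)$ have $y\ge\beta$.*

We now verify the smooth form of the hypothesis of (6.2), for $O_0=\{y<\beta/3\}$ and $O_1=\{y>2\beta/3\}$. Let $\omega\in\mathcal K^\infty$ vanish for $\|z\|\le\rho$, and let $j\in\{0,1\}$. By (7.4) or (7.6), there is a vector $v$ of the above kind with $\|v\|<\rho/2$ such that all maximizers of $\Pi$ over $D(v)$ lie in $O_j$.

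For $0<\eta<\rho/6$, convolve $\max\{0,\operatorname{dist}(z,[0,v])-2\eta\}$ with a smooth probability density supported in the ball of radius $\eta$. The result $\theta_\eta$ belongs to $\mathcal K^\infty$. It vanishes within distance $\eta$ of $[0,v]$ and is positive beyond distance $3\eta$. The compact sets

$$D_\eta=\{(y,z)\in X^F:\theta_\eta(z)=0\}$$

contain $D(v)$ and converge to it as $\eta\to0$. So the maximizers of $\Pi$ over $D_\eta$ accumulate only at maximizers over $D(v)$. Fix $\eta$ so small that they all lie in $O_j$.

For any $\varepsilon>0$, problem $\mathbf P(\omega+\varepsilon\theta_\eta)$ has the optimality region $D_\eta$. This region meets $X^0$, so $Z=\emptyset$, and the analytic centers are the maximizers just considered. By (1.4) and (2.3), $(\omega+\varepsilon\theta_\eta,r)$ is trapped in $O_j$ for all small $r$. This verifies the hypothesis.

Let $\omega$ now be the function provided by (6.2). It is strictly convex in $z$ and independent of $y$, so it has rank-integrity. Problem $\mathbf P(\omega)$ satisfies (1.2), with $X^*=[-1,1]\times\{0\}$ and $P=1-y^2$. Its only analytic center is the origin. The minimizers $x(r)$ are unique because $\omega(z)-r\ln(1-y^2)$ is strictly convex. Along the sequence $r_k$ they alternate between $O_0$ and $O_1$, whose closures are disjoint. □

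*Proof of Theorem 2 (ii):* We may assume $f=c$. If $f(x)\le0$, then $p_k\cdot(x-x_k)\le f(x)-f(x_k)<0$. The limit of $p_k/\|p_k\|$ thus has a nonpositive inner product with $x-a$. Taking $x=(y,0)$ with $|y|\le3$ shows that this limit has the form $(0,\nu)$, with $\|\nu\|=1$. It follows that

$$\text{(7.7)}\qquad\nu\cdot z>0\ \Rightarrow\ f(y,z)>0,\qquad\nu\cdot z\ge0\ \Rightarrow\ f(y,z)\ge0,$$

the second implication by continuity. By (4.3.ii), $\nu\cdot z_k>0$. Put $\sigma_k=q_k\cdot z_k$. The subgradient inequality evaluated at $(y_k,0)$ gives $\sigma_k\ge f(x_k)>0$, and $\sigma_k\to0$ because the $p_k$ are bounded.

With $\zeta=(z,w)$, consider

$$\text{(7.8)}\qquad\begin{array}{ll}\mathbf P(\omega):&\text{Minimize }f(y,z)\text{ subject to}\\[2pt]&1+y\ge0,\quad1-y\ge0,\quad\nu\cdot z-\omega(z,w)\ge0,\quad w\ge0\ \ (M\text{ times}).\end{array}$$

For convex $\omega\geq0$ with $\omega(0)=0$, (7.7) shows that the optimal value is 0, and that optimal points satisfy $\nu\cdot z=\omega(z,w)=0$. If $\omega\in\mathcal K$, then $(0,t\nu,t)\in X^0$ for small $t>0$. So (1.2) holds for every $\omega\in\mathcal K$ with a bounded zero set.

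We verify the hypothesis of (6.2) for $O_0=\{y<3/5\}$ and $O_1=\{y>3/4\}$. A given $\omega\in\mathcal K$ vanishes on some set

$$U=\{(z,w):\|z\|\le\rho,\ |w|\le\rho\},\qquad\rho>0.$$

After adding an arbitrarily small multiple of the distance to $U$, which we count as part of $\omega'$, we may assume that its zero set is exactly $U$.

For $O_0$ no further perturbation is needed. Let $(y,z,w)$ minimize $L_\omega(\cdot,r)$. Apply (2.4) with the optimal point $(0,0,\rho)$, at which the nonlinear constraint function vanishes. This gives

$$y\psi(y)+M\Big(\frac\rho w-1\Big)-1\le0 .$$

By (1.4), $\limsup w\le\rho$ as $r\to0$. Hence $\limsup y\psi(y)\le1$, which means $\limsup y^2\le1/3$. Since $1/3<(3/5)^2$, the pair $(\omega,r)$ is trapped in $O_0$ for all small $r$.

For $O_1$, define

$$\ell_k(z,w)=\frac{q_k\cdot z-\sigma_k(2w/\rho-1)}{\|p_k\|},\qquad\omega_k'=\max\{0,\ \nu\cdot z-\ell_k\},\qquad r_k=\frac{2\sigma_k}M .$$

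As $\ell_k(0,0)>0$, we have $\omega_k'\in\mathcal K$. As $q_k/\|p_k\|\to\nu$ and $\sigma_k/\|p_k\|\le\|z_k\|\to0$, we have $\omega_k'\to0$. Also $r_k\to0$.

The nonlinear constraint function of $\mathbf P(\omega+\omega_k')$ is $\min\{\nu\cdot z,\ell_k\}-\omega$. For large $k$ it vanishes at $(z_k,\rho)$, because this point lies in $U$ and $\ell_k(z_k,\rho)=0<\nu\cdot z_k$. Let $(y,z,w)$ be a minimizer of (1.3) for this problem at $r=r_k$. Applying (2.4) with the point $(y_k,z_k,\rho)$ gives

$$\text{(7.9)}\qquad\psi(y)(y_k-y)\ \ge\ \frac{f(y,z)-f(x_k)}{r_k}+M\Big(\frac\rho w-1\Big)-1 .$$

The subgradient inequality at $x_k$, together with $\ell_k(z,w)>0$, gives

$$f(y,z)-f(x_k)\ \ge\ \alpha_k(y_k-y)+q_k\cdot z-\sigma_k\ \ge\ \alpha_k(y_k-y)+2\sigma_k\Big(\frac w\rho-1\Big).$$

We insert this in (7.9) and use $\sigma_k\le K\alpha_k$:

$$\psi(y)(y_k-y)\ \ge\ \frac M{2K}(y_k-y)+M\Big(\frac w\rho+\frac\rho w-2\Big)-1 .$$

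The middle term is nonnegative, $M=12K$, and $y_k-y\ge\frac12$. Thus $\psi(y)\ge4>\psi(3/4)$, and $(\omega+\omega_k',r_k)$ is trapped in $O_1$.

Let $\omega$ now be the function provided by (6.2). The constraint function $G=\nu\cdot z-\omega(z,w)$ is strictly concave in $(z,w)$ and independent of $y$, so it has rank-integrity. The set $X^0$ is nonempty, since it contains the trapped minimizers. As $\omega$ vanishes only at the origin, $X^*=[-1,1]\times\{0\}\times\{0\}$, and the origin is the only analytic center. The minimizers $x(r)$ are unique because $-\ln(1-y^2)-\ln G$ is strictly convex. They alternate between $O_0$ and $O_1$ along a sequence of parameters tending to zero. □

Together, the two theorems characterize the classes of functions for which the limit theorem holds.

(7.10) **Corollary:** *Let $\mathcal F$ be a class of finite convex functions and $\mathcal G$ a class of finite concave functions on the spaces $R^n$, $n\ge1$. Suppose that each class contains all such functions with rank-integrity, and that $\mathcal F$ is closed under adjoining a variable on which the function does not depend. Consider all problems satisfying (1.2) with objective function in $\mathcal F$ and constraint functions in $\mathcal G$. The following are equivalent:*

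- *(i) all members of $\mathcal F$ and $\mathcal G$ have asymptotic rank-integrity, as objective and constraint functions respectively;*
- *(ii) in every such problem, all accumulation points of $x(r)$ as $r\to0$ are analytic centers;*
- *(iii) in every such problem with a unique analytic center and unique minimizers $x(r)$, the trajectory converges.*

*Proof:* Theorem 1 shows that (i) implies (ii), statement (1.4) that (ii) implies (iii), and Theorem 2 that (iii) implies (i). □

By (4.4) and the remark following (4.3), the classes of all finite functions with asymptotic rank-integrity themselves meet the assumptions of the corollary. They are therefore the largest such pair of classes for which (ii), or even (iii), holds.
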